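# How many defiers can instrumental variables tolerate? Minimax bias in the payoffs to fields of study

Claude

*Autonomous unpublished manuscript*

**Abstract.** Payoffs to fields of study are often estimated by 2SLS among applicants who state the same next-best field. Heinesen et al. (2022) show that next-best and irrelevance defiers bias these estimates. I ask how much of the bias is unavoidable. Suppose that each applicant faces one admission cutoff, and that defiers are at most a share $\rho$ of the switchers with each stated ranking. Suppose also that switchers' mean payoffs are within $\Delta$ of those of the compliers of interest, with earnings otherwise unrestricted. With four or more fields and only these two types of defiers, the worst-case bias of 2SLS is $2\rho\Delta/(1-2\rho)$ for $\rho<1/2$ and infinite from there on. No method confined to one next-best sample does better. If every pair of fields is ranked together by some applicants, a new linear estimand has worst-case bias $\rho(2-\rho)\Delta/(1-\rho)$, which is finite for every $\rho<1$. It uses neither $\rho$ nor $\Delta$, and no function of the observed distribution does better. With six or more fields, I also obtain exact formulas that allow for a third type of defier. Without that type, the tolerable share of defiers depends only on the diameter of the graph of ranked pairs. It is 1, 1/2, 0.382 and 0.293 for diameters one to four.

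## 1 Introduction

When treatments are unordered, one instrument can move different people between different pairs of alternatives. Kirkeboen, Leuven and Mogstad (2016) handle this problem with applicants' stated rankings of fields of study. They split the applicants by stated next-best field and apply two-stage least squares (2SLS) within each sample. This recovers the mean payoff for compliers if everyone who responds to an admission cutoff moves from the stated next-best field to the stated preferred field.

Heinesen, Hvid, Kirkebøen, Leuven and Mogstad (2022) study two groups who behave otherwise. Next-best defiers enter the preferred field from a third field. Irrelevance defiers leave the next-best field for a third field. Heinesen et al. decompose the resulting bias in a model with three fields. In their Norwegian and Danish data, about a third of the shifted applicants are shifted on margins that involve a third field.[^1]

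That analysis takes the estimand as given. This paper asks what bias the best possible method can guarantee, given a cap on the share of defiers and a cap on the heterogeneity in payoffs. The answer turns on the sample split. Splitting by next-best field costs nothing in terms of bias when there are no defiers. When there are many, it can turn a bounded bias into an unbounded one.[^2]

In Section 2, I set up the model for any number of fields. With four or more, monotonicity allows a third type of defier, who moves between two third fields. I call this type a double defier. Among the switchers with each stated ranking, at most a share $\rho$ are defiers of any type, and at most a share $\sigma$ are double defiers.

In Section 3, I derive the exact worst-case bias of 2SLS for six or more fields, or four or more if $\sigma=0$. It is finite if and only if $2\rho+\sigma<1$. No other method that uses a single next-best sample improves on it.

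In Section 4, I assume that every pair of fields is ranked together by some applicants, as in the data of Heinesen et al. I propose a linear instrumental variables (IV) estimand, *chained IV*, which uses only the first stages and reduced forms. When a defier ends up in the wrong field, 2SLS subtracts the payoff to her move. Chained IV adds the payoff to the move that would take her the rest of the way, which it learns from applicants with other rankings.[^3] Its worst-case bias is finite whenever $\rho+\sigma<1$. With five or more fields, or four or more if $\sigma=0$, it is exactly minimax among all functions of the observed distribution, for all such $\rho$ and $\sigma$ at once.

In Section 5, I allow some pairs of fields never to be ranked together, and I rule out double defiers. I give a necessary and sufficient condition for bounded bias, with caps that may vary across rankings. With a common cap, the condition is
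$$(1-\rho)^{\lfloor D/2\rfloor}+(1-\rho)^{\lceil D/2\rceil}>1,$$
where $D$ is the diameter of the graph of ranked pairs. A single missing pair therefore lowers the tolerable share of defiers from one to one half, even for payoffs between fields that are compared directly.

[^1]: Bhuller and Sigstad (2024) characterize when 2SLS with several treatments gives properly weighted effects. Lee and Salanié (2026) bound effects under restrictions on which treatments an instrument targets. Bai, Huang and Tabord-Meehan (2026) derive the sharp testable implications of such restrictions. Nibbering, Oosterveen and Silva (2026) give conditions for a causal interpretation after fields are clustered. Hull (2018) identifies margin-specific effects by assuming that they do not vary with a covariate. To my knowledge, none of this work determines the smallest attainable bias when both types of defiers are present.

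[^2]: As in Heinesen et al., bias is the gap between a population estimand and the target, so sampling error plays no role. Bounding worst-case error through pairs of indistinguishable models and linear duality is standard. See Donoho (1994) and, for misspecified moment conditions, Armstrong and Kolesár (2021). The contribution here is to solve the problem when the first stage also ranges over everything that the defier caps allow, with lower bounds that match the whole distribution of earnings.

[^3]: Bengtsson and Engström (2026) write 2SLS as a recursion over vacated and refilled places and interpret it as the effect of a capacity expansion. Chained IV is a recursion of the same kind, but it runs over pairs of fields. The two agree when no off-diagonal first-stage coefficient is positive. Combining comparisons along a graph is familiar from network meta-analysis (Lumley, 2002).

## 2 IV with stated rankings and defiers

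### 2.1 Model and assumptions

There are $n\ge3$ fields. Each applicant belongs to one *cell* $g=(l,k)$, where $l$ is her stated next-best field and $k\ne l$ her stated preferred field. The *design* is the set of cells that contain applicants. The instrument $z\in\{0,1\}$ indicates whether she is above the cutoff for her preferred field. She has potential fields $d^0,d^1$ and integrable potential earnings $y^j$. We observe the distribution of $(g,z,d,y)$, where $d=d^z$. Control variables are suppressed.

**Assumption 1 (IV assumptions).** *In each cell $(l,k)$:*

*(a) Exclusion: $y=y^d$.*

*(b) Independence: $z$ takes both values and is independent of potential fields and potential earnings.*

*(c) Relevance: $d^0\neq d^1$ with positive probability.*

*(d) Monotonicity: $d^0=k$ implies $d^1=k$, and $d^1=l$ implies $d^0=l$.*

Different cells contain different people, as in the empirical analysis of Heinesen et al.[^4]

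An applicant with $d^0=i$ and $d^1=j\ne i$ is a *switcher* who makes the *move* $i\to j$. Let $f^g_{ij}$ be the share of cell $g$ making this move, and let $\tau^g_{ij}$ be their mean of $y^j-y^i$. The first stage $\alpha^g\in\mathbb R^n$ collects the effects of $z$ on the field indicators. The reduced form $r_g$ is the effect of $z$ on earnings. Writing $e_j$ for the $j$th unit vector, Assumption 1 gives
$$\alpha^g=\sum_{i\ne j}f^g_{ij}(e_j-e_i),\qquad r_g=\sum_{i\ne j}f^g_{ij}\tau^g_{ij}.\tag{1}$$
The coefficients $\alpha^g_j$ with $j\notin\{l,k\}$ are called *off-diagonal*.

[^4]: Their theoretical model assigns a single population to several instrument values, and its monotonicity condition also links the responses to different instruments. The upper bounds below remain valid in that setting. The lower bounds are proved for separate cells.

### 2.2 Principal strata

Monotonicity rules out moves out of $k$ and moves into $l$. Table 1 lists the moves that remain.

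**Table 1.** Switchers in cell $g=(l,k)$

| Group | Share of the cell | $d^0$ | $d^1$ |
|---|---|---|---|
| Compliers | $C_g$ | $l$ | $k$ |
| Irrelevance defiers | $ID_g$ | $l$ | a third field |
| Next-best defiers | $ND_g$ | a third field | $k$ |
| Double defiers | $DD_g$ | a third field | another third field |

Let $M_g=C_g+ID_g+ND_g+DD_g$ be the share of switchers. The shares in the table are generally not identified, because flows into and out of a third field cancel in the first stage. All results below allow for such cancellation.

### 2.3 Worst-case bias

Fix a target cell $t=(l,k)$, and let $\mu_j$ be the mean of $y^j$ among its compliers. The parameter of interest is their mean payoff, $\theta=\mu_k-\mu_l$. Each bias term in Heinesen et al. is a defier weight multiplied by a difference in payoffs. The next assumption caps the defier shares and the payoff differences.

**Assumption 2 (Limited violations).** *For some $0\le\sigma\le\rho<1$ and $\Delta\ge0$:*

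*(a) Defiers: $M_g-C_g\le\rho M_g$ and $DD_g\le\sigma M_g$ in every cell.*

*(b) Heterogeneity: $|\tau^g_{ij}-(\mu_j-\mu_i)|\le\Delta$ whenever $f^g_{ij}>0$.*

Part (b) compares what each group gains from its own move with what the target compliers would gain from that move. It leaves selection on earnings levels unrestricted. By (1), the errors $\varepsilon_g=r_g-\alpha^g\cdot\mu$ satisfy
$$|\varepsilon_g|\le\Delta M_g\quad\text{for all }g,\qquad|\varepsilon_t|\le\Delta(M_t-C_t).\tag{2}$$

An *estimand* is any function of the distribution of $(g,z,d,y)$. Its *worst-case bias* is the supremum of its distance from $\theta$ over all populations that have the given design and satisfy the assumptions. The bias counts as infinite where the estimand is undefined. The *minimax bias* is the infimum of the worst-case bias over all estimands.

All lower bounds come from one lemma. A *pattern* for a cell is a probability distribution over the moves in Table 1 that gives compliers positive mass. It describes a cell with $M_g=1$. Draw each move in its support as an edge of a bipartite graph, with origins on one side and destinations on the other. The pattern is *connected* if these edges form a connected graph.

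**Lemma 1.** *Let $u\in\mathbb R^n$. Suppose every cell is given a connected pattern, with $|\alpha^g\cdot u|\le\Delta$ for $g\ne t$ and $|\alpha^t\cdot u|\le\Delta(1-C_t)$. Then there are two populations with these patterns that satisfy Assumptions 1 and 2(b) and generate the same distribution of $(g,z,d,y)$. One has $\theta=u_k-u_l$ and the other has $\theta=-(u_k-u_l)$.*

*Proof.* See Appendix A. ∎

If the patterns respect the defier caps, every estimand therefore has worst-case bias at least $|u_k-u_l|$. The two populations have the same strata shares, so the bound would hold even if these shares were known.[^5]

[^5]: In both populations, any two groups differ by at most $2\Delta$ in their mean payoff for any pair of fields. The thresholds for bounded bias below are therefore the same if heterogeneity is capped across all groups and all pairs of fields.

## 3 Bias when each next-best sample is used alone

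Suppose the design contains $(l,h)$ for every $h\neq l$. The 2SLS estimands for next-best field $l$, with an intercept for each cell, solve
$$\sum_{j\ne l}\alpha^{(l,h)}_j\beta_{lj}=r_{(l,h)}\qquad\text{for all }h\ne l.\tag{3}$$

**Proposition 1.** *Suppose Assumptions 1–2 hold and the design contains $(l,h)$ for every $h\ne l$.*

*(a) If $2\rho+\sigma<1$, then (3) has a unique solution and*
$$|\beta_{lk}-\theta|\le\frac{2\rho+\sigma}{1-2\rho-\sigma}\,\Delta.$$

*(b) Let $n\ge6$, or let $n\ge4$ and $\sigma=0$. If $2\rho+\sigma<1$, no estimand that uses only applicants with next-best field $l$ has a worst-case bias below this bound. If $2\rho+\sigma\ge1$ and $\Delta>0$, every such estimand has infinite worst-case bias.*

*Proof.* See Appendix B. ∎

An example with three fields shows what goes wrong near one half. In cell $(0,1)$, 55 percent of the switchers are compliers and 45 percent move from field 0 to field 2. All of them gain 10. In cell $(0,2)$, 55 percent are compliers and 45 percent move from field 0 to field 1. All of them gain 14. Equation (3) becomes
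$$0.55\beta_{01}+0.45\beta_{02}=10,\qquad0.45\beta_{01}+0.55\beta_{02}=14,$$
so $\beta_{01}=-8$ and $\beta_{02}=32$. The two instruments produce nearly the same flows, and 2SLS reads a modest difference between the applicants as a large difference between the fields.

## 4 Bias when all rankings are used

Call the design *complete* if it contains $(i,j)$ or $(j,i)$ for every pair of fields. The 64 cells of Heinesen et al. form a complete design, although Medicine is never a next-best field.

### 4.1 Chained IV

In cell $g=(l,k)$, let $P_g$ be the sum of the positive off-diagonal coefficients. Let $N_g$ be the absolute sum of the negative ones. Define
$$a_g=\max\{\alpha^g_k,-\alpha^g_l\},\qquad b_g=\max\{P_g,N_g\},\qquad v^g=a_g(e_k-e_l)-\alpha^g.$$
The vector $v^g$ is what must be added to the cell's flows to obtain a transfer of $a_g$ students from $l$ to $k$ and no other change.

**Lemma 2.** *Suppose Assumption 1 holds, and let $w_g=\max\{ID_g,ND_g\}$. The positive entries of $v^g$ sum to $b_g$ and the negative entries sum to $-b_g$. Moreover,*
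$$a_g=C_g+w_g,\qquad b_g\le w_g+DD_g,\qquad\kappa_g:=a_g-b_g=\alpha^g_k-N_g=-\alpha^g_l-P_g\ge C_g-DD_g.$$

*Proof.* Drop the index $g$. The entries of $\alpha$ sum to zero, so $\alpha_k-N=-\alpha_l-P$, and this common value is $a-b$. Hence $v_k=b-N\ge0$ and $v_l=P-b\le0$, while $v_j=-\alpha_j$ in third fields. This proves the first claim. Table 1 gives $\alpha_k=C+ND$, $-\alpha_l=C+ID$, $P\le ID+DD$ and $N\le ND+DD$, which proves the rest. ∎

Write $x^+=\max\{x,0\}$ and $x^-=\max\{-x,0\}$. Set $\pi^g_{ij}=(v^g_i)^-(v^g_j)^+/b_g$, or zero if $b_g=0$. These numbers split $v^g$ into moves between pairs of fields:
$$\sum_{i,j}\pi^g_{ij}=b_g,\qquad\sum_{i,j}\pi^g_{ij}(e_j-e_i)=v^g.\tag{4}$$
The *chained IV* estimands $\gamma_{lk}$ solve one linear equation for each cell $g=(l,k)$,
$$a_g\gamma_{lk}=r_g+\sum_{i\ne j}\pi^g_{ij}\gamma_{ij},\tag{5}$$
where $\gamma_{ij}$ means $-\gamma_{ji}$ if $(i,j)$ is not a cell.

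**Proposition 2.** *Suppose Assumption 1 holds, the design is complete, and $C_g>DD_g$ in every cell.*

*(a) The system (5) has a unique solution. It has the form $\gamma_{lk}=\sum_g\lambda_gr_g$, where the weights depend only on the first stages and satisfy $\sum_g\lambda_g\alpha^g=e_k-e_l$.*

*(b) If every ordered pair of fields is a cell, all the weights are nonnegative.*

*(c) If $(l,h)$ is a cell for every $h\ne l$, and none of these cells has a positive off-diagonal coefficient, then $\gamma_{lk}=\beta_{lk}$.*

*Proof.* See Appendix C. ∎

Chained IV keeps both guarantees of 2SLS. It is correct under constant effects, by (a). It also equals $\theta$ if the target cell has no defiers, since (5) then reduces to the Wald ratio.

Under the condition in (b), it has a causal interpretation however heterogeneous the payoffs are. Suppose we raise randomly chosen applicants above their cutoffs, in numbers proportional to $\lambda_g$. Graduates shift from $l$ to $k$, every other field keeps its size, and nobody loses an offer for her preferred field. The change in total earnings per graduate shifted is $\gamma_{lk}$. In particular, $\gamma_{lk}\ge0$ if no switcher loses from switching.

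Return to the example in Section 3. Add cells $(1,2)$ and $(2,1)$ whose switchers are all compliers and gain 2. Then $\gamma_{01}=10+0.45\gamma_{21}=10.9$ and $\gamma_{02}=14+0.45\gamma_{12}=14.9$. The complier payoffs are 10 and 14, and 2SLS gave $-8$ and 32.

### 4.2 The least bias that any method can guarantee

The next proposition is the main result.

**Proposition 3.** *Suppose Assumptions 1–2 hold and the design is complete.*

*(a) If $\rho+\sigma<1$, then*
$$|\gamma_{lk}-\theta|\le\frac{\rho\,(2-\rho-\sigma)}{(1-\sigma)(1-\rho-\sigma)}\,\Delta.$$

*(b) Let $n\ge5$, or let $n\ge4$ and $\sigma=0$. If $\rho+\sigma<1$, this bound is the minimax bias. If $\rho+\sigma\ge1$ and $\Delta>0$, the minimax bias is infinite.*

*Proof.* See Appendix C. ∎

The bound does not grow with the number of fields. Since (5) involves none of $\rho$, $\sigma$ and $\Delta$, the researcher need not specify them to attain it.

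The condition $\rho+\sigma<1$ guarantees that compliers outnumber double defiers. To see why the other two types do not enter this comparison, suppose two vectors of field premiums imply the same reduced forms. Consider a cell that compares the field where their difference is smallest with the field where it is largest. Every complier moves up this difference. A next-best or irrelevance defier starts at the bottom or ends at the top, so she cannot move down. Only double defiers can offset the compliers and make the two vectors indistinguishable.

### 4.3 Magnitudes

Table 2 evaluates the two formulas.

**Table 2.** Worst-case bias as a multiple of $\Delta$, with six or more fields

| Defier cap $\rho$ | 0.1 | 0.2 | 0.3 | 0.4 | 0.5 | 0.6 |
|---|---|---|---|---|---|---|
| 2SLS, $\sigma=0$ | 0.25 | 0.67 | 1.50 | 4.00 | ∞ | ∞ |
| Chained IV, $\sigma=0$ | 0.21 | 0.45 | 0.73 | 1.07 | 1.50 | 2.10 |
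| 2SLS, $\sigma=0.1$ | 0.43 | 1.00 | 2.33 | 9.00 | ∞ | ∞ |
| Chained IV, $\sigma=0.1$ | 0.25 | 0.54 | 0.89 | 1.33 | 1.94 | 2.89 |

A rough calculation suggests that the columns near one half are relevant. Heinesen et al. place 64 percent of shifted Norwegian applicants on the diagonal, and nearly 90 percent of the rest on negative margins. Denmark has a similar diagonal share, with the rest evenly split by sign. Treat each country as one cell without cancellation or double defiers, and ignore sampling error. Defiers are then about $36/68\approx0.53$ of the switchers in Norway and $36/82\approx0.44$ in Denmark.

The table describes the least favorable first stage, and an observed first stage may be much more favorable. By Proposition 2(c), chained IV departs from 2SLS only when some off-diagonal coefficients are positive. Such coefficients are more important in Denmark than in Norway.

## 5 Bias when some pairs of fields are never ranked together

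With detailed fields or institutions, many pairs will be missing. The *comparison graph* has the fields as vertices and one undirected edge for each cell. I assume that it is connected. In this section I replace Assumption 2(a) by the following.

**Assumption 3 (Cell-specific caps).** *There are no double defiers, and $C_g\ge c_gM_g$ for known numbers $c_g\in(0,1]$.*

### 5.1 Which designs keep the bias bounded

Equation (5) may now refer to pairs that have no cell. We can instead assemble the missing flows $v^t$ from the cells that exist. Define
$$\tilde\gamma=\frac{r_t+\sum_g\lambda_gr_g}{a_t},\quad\text{where }\lambda\text{ minimizes }\sum_g\frac{\kappa_g}{c_g}|\lambda_g|\text{ subject to }\sum_g\lambda_g\alpha^g=v^t.\tag{6}$$
This is a linear program, and any minimizer will do.

Consider a path in the comparison graph whose cells have caps $c_1,\dots,c_L$, in order. Call it *reliable* if
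$$c_1\cdots c_p+c_{p+1}\cdots c_L>1\qquad\text{for every }p=0,\dots,L,$$
where an empty product equals one. A single edge is always reliable. A path with two edges is reliable if $c_1+c_2>1$.

**Proposition 4.** *Suppose Assumptions 1, 2(b) and 3 hold and the comparison graph is connected. If every two fields are joined by a reliable path, then $\tilde\gamma$ exists and has finite worst-case bias for every target cell. Otherwise the minimax bias is infinite for some target cell, even if $\Delta=0$.*

*Proof.* See Appendix D. ∎

### 5.2 The role of the diameter

Now let $c_g=1-\rho$ in every cell, with $0<\rho<1$. The estimand (6) then does not depend on $\rho$. Let $D$ be the diameter of the comparison graph, that is, the largest distance between two fields. Define
$$s=(1-\rho)^{\lfloor D/2\rfloor}+(1-\rho)^{\lceil D/2\rceil},\qquad T_D=\frac{2-s}{\rho\,(s-1)}\quad\text{if }s>1.$$

**Proposition 5.** *Suppose Assumptions 1, 2(b) and 3 hold with $c_g=1-\rho\in(0,1)$, and the comparison graph is connected with diameter $D$.*

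*(a) If $s>1$, then $|\tilde\gamma-\theta|\le\rho(1+T_D)\Delta$ for every target cell. If also $D\ge2$, the minimax bias for some target cell is at least $1-1/D$ times this bound.*

*(b) If $s=1$, the minimax bias is infinite for some target cell. If $s<1$, it is infinite for every target cell. Both statements hold even if $\Delta=0$.*

*Proof.* See Appendix D. ∎

The tolerable share of defiers is thus the value of $\rho$ at which $s=1$. Table 3 lists the first few values. For large $D$ the share is approximately $(2\ln2)/D$.

**Table 3.** Tolerable share of defiers, without double defiers

| Diameter $D$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| Share | 1 | 1/2 | $(3-\sqrt5)/2\approx0.382$ | $1-1/\sqrt2\approx0.293$ | 0.245 |

This explains the contrast between Sections 3 and 4. A single next-best sample is a star, which has diameter two. A complete design has diameter one. Adding cells to the star leaves the threshold at one half until the last missing pair is added.

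If the cells link all fields in both directions, a threshold below one arises only because both types of defiers are allowed.

**Corollary 1.** *In the setting of Proposition 5, direct each cell from its next-best field to its preferred field, and suppose every field can be reached from every other. Suppose also that no cell has next-best defiers, or that no cell has irrelevance defiers. Then $\tilde\gamma$ has finite worst-case bias for every $\rho<1$, whatever the diameter.*

*Proof.* See Appendix D. ∎

## 6 Conclusion

This paper determined how much of the bias from defiers is unavoidable, given caps on their share and on heterogeneity. With enough fields, 2SLS is minimax within a next-best sample. Using only that sample is costly, because applicants with other rankings are informative about the moves that defiers leave unfinished. In a complete design, chained IV uses this information and attains the minimax bias. In an incomplete design with a common cap and no double defiers, the diameter of the comparison graph determines how many defiers can be tolerated.

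The results have three limits. First, Assumption 2(b) applies across next-best samples. If applicants differ much more across these samples than within them, the comparison in Table 2 is less favorable to chained IV. Second, the lower bounds leave earnings levels unrestricted, so known bounds on earnings could add information. Third, I have not studied inference, which requires care because the weights in (5) are not differentiable everywhere in the first stage.

# Appendix

## A Proof of Observational Equivalence

*Proof of Lemma 1.* In a cell $g\ne t$, set $\eta_{ij}=-\alpha^g\cdot u$ for every move. In cell $t$, set $\eta_{ij}=0$ for the compliers and $\eta_{ij}=-\alpha^t\cdot u/(1-C_t)$ for the defiers. If cell $t$ has no defiers, then $\alpha^t\cdot u=0$ by hypothesis. In every cell we have $|\eta_{ij}|\le\Delta$, and
$$\xi_{ij}=u_j-u_i+\eta_{ij}$$
has mean zero under the cell's pattern $f$.

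Consider functions of the move as elements of $L^2(f)$. Let $W_1$ be the subspace of functions with mean zero given the destination. Let $W_0$ be the subspace with mean zero given the origin. A function orthogonal to both depends only on the destination and also only on the origin. It is therefore constant, because the pattern is connected. Hence $W_0+W_1$ contains every function with mean zero, and we can write $\xi=\xi^1-\xi^0$ with $\xi^1\in W_1$ and $\xi^0\in W_0$.

Choose $K$ larger than every $|\xi^0_{ij}|$ and $|\xi^1_{ij}|$ in every cell. Define two populations, indexed by a sign $\pm$. In both, the cells have equal size, $z$ is an independent fair coin, and moves follow the given patterns. An applicant who moves $i\to j$ has:

- $y^i\in\{-K,K\}$ with mean $\pm\xi^0_{ij}$;
- $y^j\in\{-K,K\}$ with mean $\pm\xi^1_{ij}$;
- $y^h=y^i\pm(u_h-u_i)$ in every other field $h$.

Assumption 1 holds, and the distribution of $(g,z,d)$ does not depend on the sign. The observed field is the origin when $z=0$ and the destination when $z=1$. Since $\xi^0\in W_0$ and $\xi^1\in W_1$, observed earnings have mean zero given $(g,z,d)$. They therefore equal $K$ and $-K$ with equal probability in both populations.

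The target compliers have $\mu_j-\mu_i=\pm(u_j-u_i)$ for all $i,j$. Every group has $\tau^g_{ij}=\pm\xi_{ij}$. This gives Assumption 2(b) and the stated values of $\theta$. ∎

The proofs below use two operations on patterns. Both preserve connectedness and respect caps on the shares of defiers and double defiers.

- *Reversal.* Reversing every move turns a pattern for $(i,j)$ into a pattern for $(j,i)$ and changes the sign of $\alpha$. It is therefore enough to construct patterns for one order of each pair.
- *Dilution.* Suppose $u_j>u_i$ and a pattern for $(i,j)$ has $\alpha\cdot u\le0$. The pattern with only compliers has $\alpha\cdot u>0$, so some mixture of the two has $\alpha\cdot u=0$.

Any cell $(i,j)$ with $u_i=u_j$ is given only compliers, so that $\alpha\cdot u=0$.

## B Proof of the Bias Within a Next-best Sample

*Proof of Proposition 1(a).* This is a diagonal dominance argument, as in Varah (1975). Let $u_l=0$ and $V=\max_j|u_j|$. Consider the cell $g=(l,h)$ and suppose $u_h\ge0$. A complier changes $u$ by $u_h$. An irrelevance or next-best defier changes it by at least $-V$, and a double defier by at least $-2V$. Applying the same argument to $-u$ when $u_h<0$, we get
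$$|\alpha^g\cdot u|\ge M_g\big[(1-\rho)|u_h|-(\rho+\sigma)V\big].\tag{7}$$

At a field with $|u_h|=V$, the right side is $M_g(1-2\rho-\sigma)V$. Hence (3) is nonsingular.

Now let $u_j=\beta_{lj}-(\mu_j-\mu_l)$ for $j\neq l$, so that $\alpha^g\cdot u=\varepsilon_g$. Then (2) gives $V\le\Delta/(1-2\rho-\sigma)$. In the target cell, (2) and (7) give
$$(1-\rho)|u_k|\le\rho\Delta+(\rho+\sigma)V\le\frac{(1-\rho)(2\rho+\sigma)}{1-2\rho-\sigma}\Delta.\qquad∎$$

*Proof of Proposition 1(b).* The case $\rho=0$ is trivial. Suppose first that $\sigma<\rho$ and $2\rho+\sigma<1$, and let $V=\Delta/(1-2\rho-\sigma)$. Set $u_l=0$ and $u_k=(2\rho+\sigma)V$. Choose two further *high* fields with $u=V$ and two *low* fields with $u=-V$. One of each is enough if $\sigma=0$. Set $u=0$ elsewhere.

Consider a cell $(l,h)$ in which $h$ is high or $h=k$. Let a share $\rho-\sigma$ move from $l$ to a low field $j$. Let a share $\sigma$ move to the same $j$ from a high field other than $h$. The rest are compliers. This pattern is connected, and
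$$\alpha\cdot u=(1-\rho)u_h-(\rho+\sigma)V.$$
This equals $\Delta$ if $h$ is high and $\rho\Delta$ if $h=k$. If $h$ is low, exchange the roles of high and low to get $-\Delta$.

Lemma 1, applied to the cells with next-best field $l$, gives the lower bound $u_k$. Any other cells can be filled with compliers who have $y^j=\pm u_j$, since the estimand does not use them.

The set of admissible populations grows with $\rho$ and $\sigma$. The case $\sigma=\rho$ therefore follows by letting $\sigma$ increase to $\rho$. The case $2\rho+\sigma\ge1$ follows by taking smaller caps for which $2\rho+\sigma$ increases to one. ∎

## C Proofs for Complete Designs

### C.1 Properties of Chained IV

*Proof of Proposition 2.* Divide each equation in (5) by $a_g$ and write the system as $\gamma=\bar r+Q\gamma$. By (4) and Lemma 2, the absolute entries in row $g$ of $Q$ sum to at most $b_g/a_g<1$. The unique solution is thus $\gamma=\sum_{m\ge0}Q^m\bar r$.

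For any vector $u$, replace each $r_g$ by $\alpha^g\cdot u$. By (4), the solution is then $\gamma_{ij}=u_j-u_i$. This gives $\sum_g\lambda_g\alpha^g=e_k-e_l$ and proves (a).

If every ordered pair is a cell, $Q$ is nonnegative. This proves (b).

In (c), each cell $g=(l,h)$ has $P_g=0$. Hence $a_g=\alpha^g_h$, $v^g_h=0$ and $v^g_l=-N_g$. The only nonzero entries of $\pi^g$ are $\pi^g_{lj}=-\alpha^g_j$ for third fields $j$. Equation (5) for these cells is then (3). That system has a unique solution because $\alpha^g_h>N_g$. ∎

### C.2 Upper Bound

We first show that, if $\rho+\sigma<1$, then
$$\frac{M_t-C_t+b_tT}{a_t}\le\frac{\rho(1+T)}{1-\sigma}\qquad\text{for every }T\ge\frac1{1-\rho-\sigma}.\tag{8}$$
Let $\rho'=1-C_t/M_t$, $\sigma'=DD_t/M_t$ and $w=w_t/M_t$, so that $w\le\rho'-\sigma'$. By Lemma 2, the left side of (8) is at most
$$\frac{\rho'+(w+\sigma')T}{1-\rho'+w}.$$
The derivative in $w$ has the sign of $T(1-\rho'-\sigma')-\rho'$, which is at least $1-\rho'>0$. Setting $w=\rho'-\sigma'$ gives $\rho'(1+T)/(1-\sigma')$, and (8) follows.

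*Proof of Proposition 3(a).* Let $T=1/(1-\rho-\sigma)$. We have $a_g-b_g\ge C_g-DD_g\ge M_g/T>0$, so Proposition 2 applies. Let $x_{ij}=\gamma_{ij}-(\mu_j-\mu_i)$ and $X=\max|x_{ij}|$. By (4) and (5), every cell satisfies
$$a_gx_g=\varepsilon_g+\sum_{i\ne j}\pi^g_{ij}x_{ij}.$$
In a cell with $|x_g|=X$, this and (2) give $(a_g-b_g)X\le\Delta M_g$. Hence $X\le\Delta T$. In the target cell we then have
$$|x_t|\le\Delta\,\frac{M_t-C_t+b_tT}{a_t}\le\frac{\rho(1+T)}{1-\sigma}\Delta,$$
which is the stated bound. ∎

### C.3 Lower Bound

*Proof of Proposition 3(b).* We may assume $\rho>0$ and $\Delta>0$. Suppose first that $\sigma<\rho$ and $\rho+\sigma<1$. Let
$$U=\frac{\Delta}{1-\rho-\sigma},\qquad\delta=\frac{\rho(\Delta+U)}{1-\sigma}.$$
Then $\delta$ is the stated bound. Also $\delta<U$, since $(1-\sigma)(U-\delta)=(1-\rho)\Delta$.

Set $u_k=U$ and $u_l=U-\delta$. If $\sigma>0$, give one more field the value $U$. Give the remaining fields the value zero. There are at least two of them.

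Take any pair with $u_j>u_i$, and define a pattern for $(i,j)$. Let a share $\rho-\sigma$ move from $i$ to a field $h\ne i$ with $u_h=0$. Let a share $\sigma$ move to the same $h$ from a field other than $j$ that has value $U$. The rest are compliers. The pattern is connected, and
$$\alpha\cdot u=(1-\rho)(u_j-u_i)-(\rho-\sigma)u_i-\sigma U\le(1-\rho-\sigma)U=\Delta.$$
In the target cell, the value is $(1-\sigma)\delta-\rho U=\rho\Delta$. In any other cell where it is negative, dilute the pattern. Lemma 1 then gives the lower bound $u_k-u_l=\delta$.

The cases $\sigma=\rho$ and $\rho+\sigma\ge1$ follow by taking limits of smaller caps, as in Appendix B. ∎

## D Proofs for Incomplete Designs

### D.1 A Bound Along Paths

Let $\mathcal U$ be the set of vectors $u$ with $|\alpha^g\cdot u|\le\kappa_g/c_g$ in every cell.

**Lemma 3.** *Suppose Assumptions 1 and 3 hold. Let $u\in\mathcal U$ have range $U=\max u-\min u>0$. Take any path from a minimizer of $u$ to a maximizer, with caps $c_1,\dots,c_L$. Then, for some $p\in\{0,\dots,L\}$,*
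$$(c_1\cdots c_p+c_{p+1}\cdots c_L-1)\,U\le\sum_{m=1}^{p}c_{m+1}\cdots c_p+\sum_{m=p+1}^{L}c_{p+1}\cdots c_{m-1}.\tag{9}$$

*Proof.* Normalize $\min u=0$. Consider a cell $(i,j)$ and drop its index. By Lemma 2, with sums over third fields $h$,
$$\begin{aligned}\alpha\cdot u&=\kappa(u_j-u_i)+\sum_h\alpha_h^+(u_h-u_i)+\sum_h\alpha_h^-(u_j-u_h)\\&\ge\kappa(u_j-u_i)-Pu_i-N(U-u_j).\end{aligned}\tag{10}$$
Without double defiers, $\kappa\ge C>0$ and $P+N\le M-C\le\kappa(1-c)/c$. Since $u\in\mathcal U$, it follows that
$$c(u_j-u_i)\le1+(1-c)\max\{u_i,U-u_j\}.$$
Applying this to the vector $U-u$ gives the same inequality with $i$ and $j$ exchanged. In either direction along an edge we therefore have
$$u_j\le\phi_c(u_i),\qquad\phi_c(x)=\max\Big\{U-c(U-x)+1,\ \frac{x+1}{c}\Big\}.$$
Let $x_0=0$ and $x_m=\phi_{c_m}(x_{m-1})$. Since $\phi_c$ is increasing, $x_L\ge U$.

The second branch of $\phi_c$ exceeds the first by $(1-c)[(1+c)x+1-cU]/c$. If this is strictly positive, then $\phi_c(x)>(U+1)/(1+c)>U/2$. At any $x\ge U/2$, the second branch attains the maximum for every $c$, and $\phi_c(x)>x$. Hence there is a $p$ such that the first branch attains the maximum in steps $1,\dots,p$ and the second attains it in all later steps.

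For $m\le p$ we have $U-x_m=c_m(U-x_{m-1})-1$. For $m>p$ we have $x_{m-1}=c_mx_m-1$. Iterating,
$$U-x_p=c_1\cdots c_p\,U-\sum_{m=1}^pc_{m+1}\cdots c_p,\qquad x_p=c_{p+1}\cdots c_L\,x_L-\sum_{m=p+1}^Lc_{p+1}\cdots c_{m-1}.$$
Adding these equations and using $x_L\ge U$ gives (9). ∎

### D.2 Upper Bounds

Suppose every $u\in\mathcal U$ has range at most $T$. Then $v^t\cdot u\le b_tT$ on $\mathcal U$, by Lemma 2. By linear programming duality, the program in (6) is feasible and has value $\max_{u\in\mathcal U}v^t\cdot u\le b_tT$. Its constraint implies
$$a_t(\tilde\gamma-\theta)=\varepsilon_t+\sum_g\lambda_g\varepsilon_g.$$
Since $M_g\le\kappa_g/c_g$, (2) gives
$$|\tilde\gamma-\theta|\le\Delta\,\frac{M_t-C_t+b_tT}{a_t}\le\Delta(1+T)\frac{1-c_t}{c_t}.\tag{11}$$
It remains to find a $T$ that depends only on the design and the caps.

*Proposition 4, sufficiency.* Fix a reliable path for each pair of fields. The coefficient on $U$ in (9) is then positive, and the right side is at most $L$. There are finitely many pairs and values of $p$, so a finite $T$ exists. ∎

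*Proposition 5(a), upper bound.* Let $c=1-\rho$ and use a shortest path, so that $L\le D$. With $s'=c^p+c^{L-p}$, inequality (9) reads $(s'-1)U\le(2-s')/\rho$. The map $x\mapsto c^x$ is decreasing and convex, so $s'\ge s>1$. Hence we can take $T=T_D$. Since $s\le1+c$, we have $T_D\ge1/c$. The first inequality in (11), together with (8) for $\sigma=0$, gives the bound. ∎

*Corollary 1.* Let $c=1-\rho$, and take $u\in\mathcal U$ with minimum zero and maximum $U$. Without next-best defiers, $N=0$ in (10), so every cell $(i,j)$ has $u_j\le(u_i+1)/c$. Without irrelevance defiers, $P=0$, so every cell has $U-u_i\le(U-u_j+1)/c$. In either case, a directed path from a minimizer to a maximizer gives $U\le\sum_{m=1}^{n-1}c^{-m}$. Now apply (11). ∎

### D.3 Lower Bounds

We use two patterns for a pair $(i,j)$. Each has a complier share $c$ and is connected. Let $h_0$ be a third field with $u_{h_0}=0$. If the defiers move from $i$ to $h_0$, then
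$$\alpha\cdot u=cu_j-u_i.\tag{12}$$
Let $h_1$ be a third field with $u_{h_1}=U$. If the defiers move from $h_1$ to $j$, then
$$\alpha\cdot u=c(U-u_i)-(U-u_j).\tag{13}$$

*Proposition 4, necessity.* Suppose no reliable path joins $h_0$ to $h_1$. For $x\ge0$, let
$$\psi_c(x)=\max\{1-c(1-x),\,x/c\}.$$
Give each path from $h_0$ the value obtained by starting at zero and applying $\psi_{c_1},\dots,\psi_{c_L}$ in order. Let $u_h$ be the smallest value of a path from $h_0$ to $h$, truncated at one, with $u_{h_0}=0$.

Each $\psi_c$ is increasing and satisfies $\psi_c(x)\ge x$, so removing a cycle from a walk cannot raise its value. Hence $u_j\le\psi_c(u_i)$ along every edge with cap $c$.

Every path from $h_0$ to $h_1$ has a $p$ with $1-c_1\cdots c_p\ge c_{p+1}\cdots c_L$. Using the first branch for $p$ steps and the second branch afterwards shows that its value is at least one. Thus $u_{h_1}=1$.

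Take an edge with $u_j>u_i$. Since $u_j\le\psi_c(u_i)$, one of two cases holds.

- If $cu_j\le u_i$, then $u_i>0$. So $h_0$ is a third field, and (12) is nonpositive.
- If $c(1-u_i)\le1-u_j$, then $u_j<1$. So $h_1$ is a third field, and (13) with $U=1$ is nonpositive.

After dilution, $\alpha^g\cdot u=0$ in every cell. The graph is connected and $u$ is not constant, so some cell has $u_k\ne u_l$. Take it as the target and apply Lemma 1 to arbitrarily large multiples of $u$. ∎

For the remaining proofs, let $D\ge2$, $c=1-\rho$, $p=\lceil D/2\rceil$ and $q=D-p$. Choose $h_0$ and $h_1$ at distance $D$. The *level* of a field is its distance from $h_0$. Each edge lies within a level or joins consecutive levels.

For an edge from level $m-1$ to level $m$, use pattern (13) if $m\le p$ and pattern (12) if $m>p$. Since $1\le p\le D-1$, the field $h_1$ or $h_0$ that the pattern uses is a third field. We give every field at level $m$ the same value $u=x_m$.

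*Proposition 5(a), lower bound.* By scaling, take $\Delta=1$. Let $U=T_D-c^p/(s-1)$, $x_0=0$ and $x_D=U$. Define
$$\begin{aligned}U-x_1&=cU-\rho,\\U-x_m&=c(U-x_{m-1})-1&&\text{for }2\le m\le p,\\x_{m-1}&=cx_m-1&&\text{for }p<m\le D.\end{aligned}$$
The forward recursion gives $U-x_p=c^pU-(1-c^p)/\rho+c^p$. The backward recursion gives $x_p=c^qU-(1-c^q)/\rho$. These agree by the choice of $U$.

By (12) and (13), $\alpha\cdot u$ equals $\rho$ on edges from level 0 to level 1, and equals 1 on all other edges between levels. Take any cell that contains $h_0$ as the target. Lemma 1 gives the lower bound $x_1=\rho(1+U)$. Finally,
$$(s-1)T_D=\sum_{m=0}^{p-1}c^m+\sum_{m=0}^{q-1}c^m\ge Dc^p,$$
so $U\ge(1-1/D)T_D$. ∎

*Proposition 5(b).* If $s\le1$, then $D\ge2$ and there is a $c_*\in[c,1)$ with $c_*^p+c_*^q=1$. Set $x_m=1-c_*^m$ for $m\le p$ and $x_m=c_*^{D-m}$ for $m\ge p$. These values increase strictly from 0 to 1.

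On an edge from level $m-1$ to level $m$, the value of $\alpha\cdot u$ is $(c-c_*)(1-x_{m-1})$ or $(c-c_*)x_m$. Both are nonpositive, so dilution gives $\alpha^g\cdot u=0$ in every cell. Applying Lemma 1 to large multiples of $u$ shows that the minimax bias is infinite for every target that joins two levels. This covers the case $s=1$.

Now let $s<1$, and suppose the target fields $l$ and $k$ lie on the same level $m$. Then $m\ge1$. Raise $u_k$ by a small $\epsilon>0$. Since $c<c_*$, the undiluted patterns between levels had $\alpha\cdot u<0$, while the patterns with only compliers had $\alpha\cdot u>0$. Both inequalities survive for small $\epsilon$, so these edges can still be diluted to zero.

For an edge between $k$ and another field $i$ on level $m$, pattern (12) for $(i,k)$ gives $c\epsilon-\rho x_m<0$. It can be diluted to zero as well. Thus $\alpha^g\cdot u=0$ in every cell, while $u_k-u_l=\epsilon$. Applying Lemma 1 to large multiples of $u$ completes the proof. ∎
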